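\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}

\title{Order-Optimal Wave Attenuation Beyond the Bode Limit\\ by a Nonlinear CTH-Based Adaptive Cruise Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast a vehicle platoon can dissipate a traffic wave when its equilibrium spacing is fixed by the Constant Time Headway (CTH) policy with headway $h$. For second-order vehicles with exact on-board measurements, we construct one nonlinear controller with memory, which needs no communication and no knowledge of the wave or of the vehicle's place in the string. It avoids collisions, respects the speed limit, is $L^p$ string stable for $1\le p\le\infty$, and restores the CTH spacing at interior cruising speeds. A persistent wave of any period $T\ge h$, amplitude and shape is halved every $O(T/h)$ vehicles. For a platoon starting from equilibrium and $1<p\le\infty$, the $L^p$ gain from the speed deviation of any vehicle to the acceleration of its $n$-th follower is $O(1/(nh))$. The classical CTH law gives $(T/h)^2$ and $1/(h\sqrt n)$ instead. Both new orders are optimal among causal controllers that do not overshoot and that restore the CTH spacing; our constants are not sharp. A Bode-type integral shows that neither uniform estimate holds for any $L^2$ string stable, linear time-invariant, predecessor-following design, even with vehicle-dependent gains. The gain estimate extends to known actuator lags and input delays whose sum is a fraction, bounded away from one, of the headway.
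\end{abstract}

\section{Introduction}

One of the main hopes attached to Adaptive Cruise Control (ACC) is the removal of stop-and-go waves. The property normally used to express this hope is string stability, which forbids a disturbance from growing as it passes from one vehicle to the next (see \cite{Ploeg}, \cite{Swaroop}). It is usually obtained with the Constant Time Headway (CTH) policy (see \cite{Ioannou}, \cite{Rajamani}). String stability does not say how many vehicles are needed before a wave disappears. A platoon in which every vehicle replays the speed of its predecessor with a delay is string stable in every norm and attenuates nothing.

Nonlinear designs have so far concentrated on combining string stability with safety (see for instance \cite{Barkai}, \cite{Karafyllis}, \cite{Trakas}). Our starting point is the work of Theodosis, Samii and Bekiaris-Liberis \cite{TSB}. Their controller guarantees collision avoidance, speed limits and $L^p$ string stability for all $1\le p\le\infty$, and their simulations show speed profiles that become smoother along the string. From equilibrium, however, each of their vehicles acts as a first-order lag whose time constant is the headway $h$. The smoothing is therefore diffusive. The gain from the leader's speed to the acceleration of vehicle $n$ is of order $1/(h\sqrt n)$, and halving a long wave of period $T$ takes a number of vehicles of order $(T/h)^2$. Since congestion waves last minutes and headways are about one second, the relevant waves are the ones damped least.

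Stronger damping can be obtained from designated vehicles that use their gap as a buffer (see \cite{Korbmacher}, \cite{Stern}), but large gaps take up road space and invite cut-ins \cite{Ji}. When the equilibrium spacing is fixed, linear designs are restricted by Bode-type integrals (see \cite{Middleton}, \cite{Seiler}). For controllers based on relative position measurements, some linear impossibility results are known to persist under nonlinear control \cite{Farnam}. It is thus natural to ask what attenuation is possible at a given headway, and whether nonlinear feedback can achieve more of it than linear feedback.

We determine the best attenuation up to constant factors and show that nonlinear feedback does achieve more. We keep the feedback of \cite{TSB}, together with its decoupled spacing-error dynamics, and precede it with two first-order filters. Their rates are limited by one-sided Hardy--Littlewood maximal functions of the acceleration of their inputs. In this way each vehicle adjusts its gap on the time scale of the wave it meets, without estimating that scale. The main proof propagates a modulus of continuity along the string. This idea is borrowed from the work of Kiselev, Nazarov and Volberg \cite{KNV} on equations with critical dissipation.

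For identical headways, the results are the following.
\begin{enumerate}
\item The proposed controller is collision-free, respects the speed limit and is $L^p$ string stable, for the same initial states as in \cite{TSB}. It restores the CTH spacing at interior cruising speeds.
\item From each of these initial states, a persistent wave of any period $T$, amplitude and shape is asymptotically halved every $\lceil 24T/h\rceil$ vehicles.
\item From equilibrium, the $L^p$ gain from the speed deviation of any vehicle to the acceleration of its $n$-th follower is at most $C_p/(nh)$ for $1<p\le\infty$. This extends to known actuator lags and delays that take up a fraction of the headway bounded away from one.
\item No causal controller that avoids overshoot and restores the CTH spacing improves the orders $T/h$ and $1/(nh)$, even with communication.
\item No $L^2$ string stable, linear time-invariant, predecessor-following design satisfies item 2 for all periods or item 3 (with $p=2$) for all platoon lengths, whatever constants are allowed.
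\end{enumerate}
The price is a controller with memory and a gap that may fall below its CTH value during transients. Measurements are assumed exact throughout.

Section \ref{sec:limits} gives the model and the lower bounds. The controller and its safety properties are in Section \ref{sec:design}, and the attenuation results are in Section \ref{sec:att}. All proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\medskip
\noindent\textbf{Notation.}

\noindent $*$ $\R_+=[0,+\infty)$, and $j$ is the imaginary unit.

\noindent $*$ $\|f\|_{[0,t],p}$ is the norm of $f$ in $L^p(0,t)$, and $\osc(f)=\sup f-\inf f$.

\noindent $*$ For $k>0$ and bounded measurable $w:\R\to\R$, we set $\mathcal{A}_kw(t)=k^{-1}\int_0^\infty e^{-\theta/k}w(t-\theta)\,d\theta$. This is an average of past values of $w$ with mean delay $k$.

\section{Limits on Wave Attenuation Under the CTH Policy}\label{sec:limits}

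We consider the platoon
\begin{equation}\label{model}
\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=u_i,\qquad i=1,\ldots,N,
\end{equation}
with spacings $s_i$, speeds $v_i$ and control inputs $u_i$. The leader speed $v_0:\R_+\to[0,v_{\max}]$ is an arbitrary continuous function. Vehicle $i$ has length $\ell_i$, standstill spacing $r_i>\ell_i$ and headway $h_i\in[h_{\min},h_{\max}]$, where $h_{\min}>0$. Its CTH spacing at speed $v$ is $r_i+h_iv$. We write
\[
\rho=h_{\max}/h_{\min},\qquad L_{m,n}=h_{m+1}+\cdots+h_n .
\]
The platoon \emph{starts from equilibrium at $v^*$} if $v_0(0)=v_i(0)=v^*$ and $s_i(0)=r_i+h_iv^*$ for all $i$.

The first result concerns arbitrary causal control laws, which may be nonlinear, vehicle-dependent or cooperative. We only require two properties of their responses from equilibrium.
\begin{itemize}
\item[(P1)] If $v_0$ takes its values in an interval, then so does every $v_i$.
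\item[(P2)] If $v_0$ is eventually equal to a constant $\bar v\in(0,v_{\max})$, then $s_i(t)\to r_i+h_i\bar v$ for all $i$.
\end{itemize}

\begin{proposition}\label{prop:all}
Suppose that (P1) and (P2) hold and that the platoon starts from equilibrium at $v^*$. Let $0<\varepsilon<\min\{v^*,v_{\max}-v^*\}$, $1\le n\le N$ and $L=L_{0,n}$.
\begin{enumerate}
\item[(a)] If $v_0(t)=v^*+\varepsilon\min\{2t/L,1\}$, then
\[
\|\dot v_n\|_{[0,5L/2],p}\ge\frac{1}{5L}\|v_0-v^*\|_{[0,5L/2],p},\qquad 1\le p\le\infty .
\]
\item[(b)] If $v_0(t)=v^*+\varepsilon\sin(2\pi t/T)$ and $L\le T/32$, then $\limsup_{t\to\infty}|v_n(t)-v^*|>\varepsilon/2$.
\end{enumerate}
\end{proposition}

Linear designs are subject to stronger limits. Let $h_i=h$, and suppose that $v_i-v^*$ is obtained from $v_{i-1}-v^*$ through a real transfer function $G_i$, of finite or infinite order. We call the design \emph{linear and string stable} if each $G_i$ is analytic for $\operatorname{Re}\lambda>0$, continuous for $\operatorname{Re}\lambda\ge0$, and satisfies there
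\begin{equation}\label{linear}
|G_i(\lambda)|\le1,\qquad G_i(\lambda)=1-h\lambda+o(\lambda)\ \text{ as }\lambda\to0 .
\end{equation}
These two conditions express $L^2$ string stability and the CTH policy. The $L^2$ gain from $v_m-v^*$ to $\dot v_n$ is
\[
\gamma_{m,n}=\sup_{\omega>0}\ \omega\,|G_{m+1}(j\omega)\cdots G_n(j\omega)|.
\]

\begin{proposition}\label{prop:lin}
Every linear and string stable design satisfies
\begin{equation}\label{bode}
\int_0^\infty\frac{-\ln|G_i(j\omega)|}{\omega^2}\,d\omega\le\frac{\pi h}{2}.
\end{equation}
Moreover, the following statements hold for every such design $G_1,G_2,\ldots$
\begin{enumerate}
\item[(a)] There are no constants $C,c,\omega_0>0$ with $|G_1(j\omega)\cdots G_n(j\omega)|\le Ce^{-cnh\omega}$ for all $n\ge1$ and $0<\omega<\omega_0$.
\item[(b)] For $N\ge3$, $\displaystyle\max_{0\le m<n\le N}(n-m)h\,\gamma_{m,n}\ge\frac{\ln(N/2)}{2\pi e}$.
\item[(c)] If all $G_i$ are equal, then $n\gamma_{0,n}\to\infty$. If they are also rational, then $\liminf_{n\to\infty}\sqrt n\,\gamma_{0,n}>0$.
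\end{enumerate}
\end{proposition}

Inequality \eqref{bode} is a form of the known complementary sensitivity integral (see \cite{Middleton}, \cite{Seiler}). We derive its consequences only to have a precise benchmark.

\begin{remark}
From equilibrium, the controller of \cite{TSB} gives $G_i(\lambda)=1/(1+h\lambda)$. Then $\gamma_{0,n}\sim1/(h\sqrt{en})$, and halving a sinusoid of period $T\gg h$ takes about $\frac{\ln2}{2\pi^2}(T/h)^2$ vehicles. If each vehicle knows its index, the choice $G_i(\lambda)=(1+(i-1)h\lambda)/(1+ih\lambda)$ gives $\gamma_{0,n}=1/(nh)$. Part (b) shows that such a tuning cannot serve waves that start at an arbitrary vehicle.
\end{remark}

\section{Nonlinear CTH-Based ACC Design With Memory}\label{sec:design}

Set $k_i=h_i/3$ and $\kappa=h_{\max}/3$. For a bounded signal $w$ define
\begin{equation}\label{M}
M^{\pm}[w](t)=\sup_{\theta\ge0}\frac{\pm\,(w(t)-w(t-\theta))}{\theta+\kappa}\ \ge0 .
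\end{equation}
Apart from the regularization $\kappa$, these are the largest average acceleration and deceleration of $w$ over the time windows that end at $t$. The controller of vehicle $i$ is
\begin{align}
k_i\dot z_i&=v_{i-1}-y_i, & y_i&=\max\Big\{z_i,\ v_{i-1}-\frac{k_i}{2}M^+[v_{i-1}]\Big\},\label{c1}\\
k_i\dot{\bar z}_i&=y_i-\bar y_i, & \bar y_i&=\min\Big\{\bar z_i,\ y_i+\frac{k_i}{2}M^-[y_i]\Big\},\label{c2}\\
u_i&=\frac{\bar y_i-v_i}{k_i}+\beta_i\chi(v_i)\sigma(H_i), & H_i&=s_i-r_i-k_i(z_i+\bar z_i+v_i).\label{c3}
\end{align}
Here $\beta_i>0$. The function $\chi$ is Lipschitz on $[0,v_{\max}]$, zero at the endpoints and positive in between. The function $\sigma$ is bounded and locally Lipschitz, with $H\sigma(H)>0$ for $H\ne0$. We initialize $z_i(0)=\bar z_i(0)=v_i(0)$, so that $H_i(0)=s_i(0)-r_i-h_iv_i(0)$ is the usual CTH error. When vehicle $i$ evaluates \eqref{M}, it replaces the values of $v_{i-1}$ and $y_i$ at negative times by $v_i(0)$.

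Law \eqref{c3} is the controller of \cite{TSB}, with headway $k_i$, behind a virtual predecessor of speed $\bar y_i$. As in \cite{TSB}, the error dynamics do not involve the predecessor:
\begin{equation}\label{Hdot}
\dot H_i=-k_i\beta_i\chi(v_i)\sigma(H_i).
\end{equation}
The new elements are the \emph{rising filter} \eqref{c1} and the \emph{falling filter} \eqref{c2}. They are first-order lags with one-sided rate limits:
\begin{equation}\label{rate}
\dot z_i=\min\Big\{\frac{v_{i-1}-z_i}{k_i},\ \frac12M^+[v_{i-1}]\Big\},\qquad
\dot{\bar z}_i=\max\Big\{\frac{y_i-\bar z_i}{k_i},\ -\frac12M^-[y_i]\Big\}.
\end{equation}
Only $s_i$, $v_i$ and $v_{i-1}$ are measured. The next theorem shows that the filters preserve safety and string stability.

\begin{theorem}\label{thm:safe}
Let $0\le v_i(0)\le v_{\max}$ and $s_i(0)>\ell_i+h_iv_i(0)$ for $i=1,\ldots,N$. Then \eqref{model}, \eqref{c1}--\eqref{c3} has a unique solution on $\R_+$, with the following properties for all $i$ and $t\ge0$.
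\begin{enumerate}
\item[(a)] $0\le v_i(t)\le v_{\max}$, $|u_i(t)|\le v_{\max}/k_i+\beta_i\max\chi\,\sup|\sigma|$, and
\[
\ell_i<r_i+\min\{H_i(0),0\}+k_iv_i(t)\le s_i(t)\le r_i+\max\{H_i(0),0\}+h_iv_{\max}.
\]
\item[(b)] For all $v^*\in[0,v_{\max}]$ and $1\le p\le\infty$,
\[
\|v_i-v^*\|_{[0,t],p}\le\|v_{i-1}-v^*\|_{[0,t],p}+h_i^{1/p}\Big(2|v_i(0)-v^*|+\frac{3|H_i(0)|}{h_i}\Big).
\]
\item[(c)] If $v_0(t)\to\bar v$, then $v_i(t)\to\bar v$. If, in addition, $0<\bar v<v_{\max}$ or $H_i(0)=0$, then $s_i(t)\to r_i+h_i\bar v$.
\item[(d)] From equilibrium, (P1) and (P2) hold. Also from equilibrium, if $v_{i-1}$ is Lipschitz with $-b\le\dot v_{i-1}\le a$ for some $a,b\ge0$, then $-b\le\dot v_i\le a$.
\end{enumerate}
\end{theorem}

\begin{remark}
\textbf{(a)} The mechanism can be seen on a long speed ramp. While the ramp lasts, the rising filter opens only half of its share of the extra gap required by the CTH policy. Afterwards $M^+$ decays on the time scale of the ramp's duration, and the other half is opened on that time scale. A first-order lag spends its whole share within a time of order $h$, however long the wave is.

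\textbf{(b)} For this reason $s_i$ may be below $r_i+h_iv_i$ during transients. From equilibrium, the guaranteed spacing is $r_i+h_iv_i/3$.

\textbf{(c)} The number $M^+[w](t)$ is the largest slope of a segment that joins the past graph of $w$ to the point $(t+\kappa,w(t))$. Hence it is enough to store the lower convex hull of that graph, and the upper hull for $M^-$.
\end{remark}

\section{Wave Attenuation Under the Nonlinear Controller}\label{sec:att}

The main result bounds the acceleration of a vehicle by the recent speed fluctuation of any vehicle ahead of it, divided by the total headway between the two.

\begin{theorem}\label{thm:gain}
Let the platoon \eqref{model}, \eqref{c1}--\eqref{c3} start from equilibrium at $v^*$. Then, for all $0\le m<n\le N$, $t\ge0$ and $c\in\R$,
\begin{equation}\label{point}
|\dot v_n(t)|\le48(1+\rho)\max_{0\le\tau\le t}\frac{|v_m(\tau)-c|}{L_{m,n}+t-\tau}.
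\end{equation}
Furthermore, for each $1<p\le\infty$ there is a constant $C_p$, depending only on $p$ and $\rho$, such that
\begin{equation}\label{gain}
\|\dot v_n\|_{[0,t],p}\le\frac{C_p}{(n-m)h_{\min}}\|v_m-v^*\|_{[0,t],p}.
\end{equation}
One can take $C_\infty=24(1+\rho)$. Finally,
\begin{equation}\label{pulse}
\|v_n-v^*\|_{[0,t],\infty}\le\frac{288(1+\rho)}{(n-m)h_{\min}}\|v_m-v^*\|_{[0,t],1}.
\end{equation}
\end{theorem}

By Proposition \ref{prop:all}(a), the order in \eqref{gain} is optimal for each $p$ and at each amplitude. By Proposition \ref{prop:lin}(b), no linear and string stable design satisfies \eqref{gain} for $p=2$ with a constant independent of $N$. Estimate \eqref{pulse} says that the depth of an isolated slowdown decays at least like $1/n$, compared with $1/\sqrt n$ for a string of first-order lags.

None of these bounds involves $v_{\max}$. They are proportional to the size of the wave itself, so they can be applied again to a wave that has already been attenuated. For persistent waves this gives exponential decay along the string.

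\begin{theorem}\label{thm:per}
Let the initial state be as in Theorem \ref{thm:safe}, and let $v_0$ be $T$-periodic with mean $\bar v$. Set $q=\lceil12(1+\rho)T/h_{\min}\rceil$. Then the solution of \eqref{model}, \eqref{c1}--\eqref{c3} satisfies
\begin{equation}\label{per}
\limsup_{t\to\infty}|v_n(t)-\bar v|\le2^{-\lfloor n/q\rfloor}\osc(v_0),\qquad n=1,\ldots,N.
\end{equation}
\end{theorem}

\begin{remark}
\textbf{(a)} Let $h_{\min}=h_{\max}=h$, and let $v_0-\bar v$ be a sinusoid of amplitude $\varepsilon$ and frequency $\omega\le2\pi/h$. Then $q\le25T/h$, and \eqref{per} bounds the asymptotic amplitude at vehicle $n$ by $4\varepsilon e^{-c_0nh\omega}$, where $c_0=\ln2/(50\pi)$. This is exactly the behavior that Proposition \ref{prop:lin}(a) excludes for linear designs: an attenuation of $c_0h\omega$ per vehicle makes the integral \eqref{bode} diverge. By Proposition \ref{prop:all}(b), the order $T/h$ of the halving length is optimal.

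\textbf{(b)} The constants come from a worst-case argument. The bound $24T/h$ is smaller than the halving length of the first-order lag only when $T/h$ exceeds about $700$. Theorems \ref{thm:gain} and \ref{thm:per} should therefore be read as scaling laws, and we make no numerical claim for short platoons.
\end{remark}

We end with vehicles that have a known actuator lag $\mu_i>0$ and input delay $D_i\ge0$:
\begin{equation}\label{third}
\dot s_i=v_{i-1}-v_i,\qquad\dot v_i=a_i,\qquad\mu_i\dot a_i(t)+a_i(t)=u_i(t-D_i).
\end{equation}
In the spirit of Artstein's reduction \cite{Artstein}, define
\[
\hat v_i(t)=v_i(t)+\mu_ia_i(t)+\int_{t-D_i}^tu_i(\tau)\,d\tau,\qquad
\hat s_i(t)=s_i(t)-\mu_iv_i(t)-\int_{t-D_i}^t\hat v_i(\tau)\,d\tau .
\]
Both are available on board. A start from equilibrium now also includes $a_i(0)=0$, and $u_i=0$, $\hat v_i=v^*$ at negative times.

\begin{proposition}\label{prop:third}
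Suppose that $\hat h_i:=h_i-\mu_i-D_i\ge\vartheta h_i$ for all $i$ and some $\vartheta\in(0,1)$. Apply \eqref{c1}--\eqref{c3} to \eqref{third}, with $(s_i,v_i,k_i)$ replaced by $(\hat s_i,\hat v_i,\hat h_i/3)$ and with the measured speed $v_{i-1}$ as input. If the platoon starts from equilibrium at $v^*$, then $0\le v_i\le v_{\max}$, $s_i\ge r_i$, and
\[
\|v_i-v^*\|_{[0,t],p}\le\|v_{i-1}-v^*\|_{[0,t],p},\qquad1\le p\le\infty .
\]
If $v_0(t)\to\bar v$, then $s_i(t)\to r_i+h_i\bar v$. Estimate \eqref{point} holds with its right-hand side multiplied by $\vartheta^{-2}$, and \eqref{gain} holds with $C_p$ depending also on $\vartheta$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $S=\sum_{i=1}^n(s_i-r_i-h_iv^*)$, so that $S(0)=0$ and $\dot S=v_0-v_n$.

(a) By (P2), $S(t)\to\varepsilon L$. Hence $\int_0^\infty(v^*+\varepsilon-v_n)\,dt=5\varepsilon L/4$, and the integrand is non-negative by (P1). So $v_n\ge v^*+\varepsilon/2$ at some time in $[0,t_1]$, where $t_1=5L/2$. H\"older's inequality gives $\|\dot v_n\|_{[0,t_1],p}\ge\frac\varepsilon2t_1^{1/p-1}$, while $\|v_0-v^*\|_{[0,t_1],p}\le\varepsilon t_1^{1/p}$.

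(b) Fix $t\ge0$ and $\delta>0$. Modify $v_0$ after time $t$ so that it moves monotonically to $v^*+\varepsilon$ within time $\delta$ and stays there. By causality, $S(t)$ is unchanged. By (P1) and (P2), $\varepsilon L-S(t)=\int_t^\infty(v_0-v_n)\ge-2\varepsilon\delta$. Thus $S(t)\le\varepsilon L$, and symmetrically $S(t)\ge-\varepsilon L$. On each half-period where the original $v_0$ is above $v^*$, the integral of $v_0-v^*$ equals $\varepsilon T/\pi$. The integral of $v_n-v^*$ there is at least $\varepsilon T/\pi-2\varepsilon L$. Its maximum there is therefore at least $\varepsilon(2/\pi-4L/T)\ge\varepsilon(2/\pi-1/8)>\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
A bounded analytic function on the right half-plane satisfies the Poisson inequality (see \cite[Chapter II]{Garnett})
\[
\ln|G_i(x)|\le\frac1\pi\int_{-\infty}^\infty\frac{x\ln|G_i(j\omega)|}{x^2+\omega^2}\,d\omega,\qquad x>0 .
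\]
Divide by $-x$ and let $x\to0$. Monotone convergence and \eqref{linear} give \eqref{bode}.

(a) If such constants existed, summing \eqref{bode} over $i\le n$ would give $\int_{\omega_1}^{\omega_0}(cnh\omega-\ln C)\omega^{-2}d\omega\le\pi nh/2$ for $0<\omega_1<\omega_0$. Letting $n\to\infty$ yields $c\ln(\omega_0/\omega_1)\le\pi/2$, which is false for small $\omega_1$.

(b) Let $C>0$ be the maximum, which we may assume finite. Consider the frequencies for which $x=eC/(h\omega)\in[1,N/2]$. Each block of $\lceil x\rceil\le2x\le N$ consecutive factors $G_i(j\omega)$ has modulus at most $1/e$. Therefore
\[
-\ln|G_1(j\omega)\cdots G_N(j\omega)|\ge\big\lfloor N/\lceil x\rceil\big\rfloor\ge\frac N{4x}=\frac{Nh\omega}{4eC}.
\]
Integrating against $\omega^{-2}$ and using \eqref{bode}, we get $\ln(N/2)/(4eC)\le\pi/2$.

(c) By \eqref{linear}, $|G_1(j\omega)|=1-o(\omega)$. Taking $\omega=K/n$ gives $\liminf n\gamma_{0,n}\ge K$ for every $K>0$. If $G_1$ is rational, then $|G_1(j\omega)|^2$ is smooth and even, hence equal to $1-O(\omega^2)$. In that case take $\omega=n^{-1/2}$.
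\end{proof}

We next record some facts about a rising filter with parameter $0<k\le\kappa$, input $w$, state $z$ and output $y$. The output always lies between $z$ and $w$. Moreover, $y=\max\{z,J\}$, where
\begin{equation}\label{J}
J(t)=w(t)-\frac k2M^+[w](t)=\inf_{\theta\ge0}\big[(1-c_\theta)w(t)+c_\theta w(t-\theta)\big],\qquad c_\theta=\frac k{2(\theta+\kappa)}\le\frac12 .
\end{equation}
Changing the signs of $w,z,y$ turns a rising filter into a falling filter, and conversely. Both filters commute with time shifts, with the addition of constants, and with multiplication by positive constants.

Suppose that $w$ and $z$ are bounded and continuous and satisfy the filter equation on all of $\R$. Integrating $k\dot z\le w-z$ from $-\infty$ gives
\begin{equation}\label{zA}
z\le\mathcal A_kw\quad\text{for a rising filter},\qquad z\ge\mathcal A_kw\quad\text{for a falling filter}.
\end{equation}
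By \eqref{J} and \eqref{zA}, $\inf w\le y\le\sup w$ in both cases.

A \emph{complete solution} is a family of bounded continuous functions on $\R$ that satisfies \eqref{c1}, \eqref{c2} and $k_i\dot v_i=\bar y_i-v_i$ at all times, with $M^\pm$ computed from the true histories. For a complete solution, $v_i=\mathcal A_{k_i}\bar y_i$. A solution that starts from equilibrium has $H_i\equiv0$ by \eqref{Hdot}. It becomes complete when all speeds and filter signals are extended by $v^*$ to negative times.

\begin{proof}[Proof of Theorem \ref{thm:safe}]
We argue by induction on $i$, drop the index, and write $w=v_{i-1}$. This function is continuous on $\R_+$ with values in $[0,v_{\max}]$.

(a) For $t\ge0$, $M^+[w](t)$ is the larger of
\[
\frac{w(t)-v(0)}{t+\kappa}\qquad\text{and}\qquad\max_{0\le\tau\le t}\frac{w(t)-w(\tau)}{t-\tau+\kappa},
\]
so it is continuous. The first equation in \eqref{rate} is globally Lipschitz in $z$ and has a unique global solution. Since $(w-z)\dot z\ge0$, both $z(t)$ and $y(t)$ lie in the convex hull of $\{v(0)\}\cup w([0,t])$. The same argument applies to the falling filter, so $z,y,\bar z,\bar y\in[0,v_{\max}]$.

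Extend $\chi$ by zero and set $F=\beta\chi(v)\sigma(H)$. The system $\dot v=(\bar y-v)/k+F$, $\dot H=-kF$ is locally Lipschitz with $F$ bounded, so it has a unique global solution. We have $\dot v>0$ when $v<0$ and $\dot v<0$ when $v>v_{\max}$. Thus $v\in[0,v_{\max}]$, and the bound on $u$ follows. The error $H$ keeps its sign and $|H|$ does not increase. The spacing bounds follow from $s=r+H+k(z+\bar z+v)$ and $H(0)>\ell-r$. We also obtain
\begin{equation}\label{F}
\int_0^\infty|F|\,dt\le\frac{|H(0)|}k,\qquad F(t)\to0 .
\end{equation}
The limit follows from Barbalat's lemma, since $F$ is uniformly continuous.

(b) Let $1<p<\infty$ and $\eta(x)=|x-v^*|^p$. Since $y$ lies between $z$ and $w$, convexity gives
\[
k\frac d{dt}\eta(z)=\eta'(z)(w-y)\le\eta'(y)(w-y)\le\eta(w)-\eta(y).
\]
Adding the same inequality for the falling filter and integrating, we get
\begin{equation}\label{ybar}
\|\bar y-v^*\|_{[0,t],p}^p\le\|w-v^*\|_{[0,t],p}^p+2k|v(0)-v^*|^p .
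\end{equation}
As in \cite{TSB}, variation of constants, Young's convolution inequality and \eqref{F} give
\[
\|v-v^*\|_{[0,t],p}\le\|\bar y-v^*\|_{[0,t],p}+(k/p)^{1/p}\big(|v(0)-v^*|+|H(0)|/k\big).
\]
These two estimates imply (b). The cases $p=1$ and $p=\infty$ follow by taking limits in $p$.

(c) Suppose that $w(t)\to\bar v$. From $k\dot z\le w-z$ we get $\limsup z\le\bar v$. Fix $\delta>0$ and choose $t_1\ge0$ such that $w>\bar v-\delta/2$ on $[t_1,\infty)$. If $z\ge\bar v-\delta$ at some time after $t_1$, this remains true, because $\dot z\ge0$ whenever $z\le w$. Suppose instead that $z<\bar v-\delta$ on $[t_1,\infty)$. By the convex hull property, the stored value of $w$ at some time $\tau_0\le t_1$, possibly negative, is below $\bar v-\delta$. Then \eqref{rate} gives
\[
\dot z(t)\ge\min\Big\{\frac\delta{2k},\ \frac\delta{4(t-\tau_0+\kappa)}\Big\},\qquad t\ge t_1 .
\]
The right-hand side is not integrable, which contradicts the boundedness of $z$. Hence $z\to\bar v$ and $y\to\bar v$. By symmetry $\bar z,\bar y\to\bar v$, and by \eqref{F} also $v\to\bar v$. If $\chi(\bar v)>0$, then \eqref{F} forces the monotone bounded function $H$ to tend to zero. If $H(0)=0$, then $H\equiv0$. In both cases $s\to r+h\bar v$.

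(d) Property (P1) follows from the range bounds for complete solutions, and (P2) follows from (c). Let $-b\le\dot w\le a$. By \eqref{J}, all difference quotients of $J$ lie in $[-b,a]$. Also $M^+[w]\le a$ and $z\le\mathcal A_kw\le w+kb$, so $-b\le\dot z\le a$. Hence the difference quotients of $y=\max\{z,J\}$ lie in $[-b,a]$. The falling filter preserves this property by symmetry, and so does the average $\mathcal A_k$.
\end{proof}

We now introduce the modulus of continuity on which the attenuation results rest. For $B\ge0$, $A\ge B+\kappa$ and $\tau\le t\le0$, let
\[
\Phi_{A,B}(\tau,t)=\frac{4XU}{U+B},\qquad\text{where }X=A-\tau,\quad U=t-\tau+\kappa .
\]
Note that $d:=X-U-B=A-B-\kappa-t\ge0$. The function $\Phi_{A,B}$ is non-decreasing in $A$, and it is non-decreasing and concave in $t$. For $\theta\ge0$ and $x=U+B+\theta$ we have
\[
\varphi(\theta):=\Phi_{A,B}(\tau-\theta,t)=4\Big(x+d-B-\frac{dB}x\Big).
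\]
Consequently,
\begin{equation}\label{conc}
\varphi\text{ is increasing and concave, and }\ \varphi'(0)=\Phi_{A,B}(\tau,t)\Big(\frac1X+\frac1U-\frac1{U+B}\Big).
\end{equation}
Let $\mathcal C(A,B)$ be the set of bounded continuous functions $w:\R\to\R$ such that
\[
|w(t)|\le A-t\quad\text{and}\quad w(t)-w(\tau)\le\Phi_{A,B}(\tau,t)\qquad\text{for all }\tau\le t\le0 .
\]
The parameter $B$ measures the time over which a rise of $w$ must be spread. The next lemma shows that a rising filter increases $B$ by a fixed amount, however large $B$ already is, and that the other parts of the controller do not decrease it.

\begin{lemma}\label{lem:key}
Let $B\ge0$, $A\ge B+\kappa$, $w\in\mathcal C(A,B)$ and $0<k\le\kappa$. Consider filters with parameter $k$, input $w$ and a state that is bounded on $\R$.
\begin{enumerate}
\item[(i)] The output of a rising filter belongs to $\mathcal C(A+k,B+k/2)$.
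\item[(ii)] The output of a falling filter belongs to $\mathcal C(A+k,B)$.
\item[(iii)] If $\nu$ is a probability measure on $\R_+$ with finite mean $\bar\theta$, then $\int w(\cdot-\theta)\,d\nu(\theta)\in\mathcal C(A+\bar\theta,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (iii) holds because $A-t+\theta$ and $\Phi_{A,B}(\tau-\theta,t-\theta)=\Phi_{A+\theta,B}(\tau,t)$ are affine in $\theta$.

In (i) and (ii), denote the state by $z$ and the output by $y$. For a rising filter and $t\le0$, \eqref{zA} gives $y(t)\le\max\{\mathcal A_kw(t),w(t)\}\le A+k-t$. Since $\theta c_\theta\le k/2$, \eqref{J} gives $y(t)\ge-(A+k/2-t)$. By symmetry, both filters satisfy
\begin{equation}\label{amp}
|y(t)|\le A+k-t,\qquad t\le0 .
\end{equation}
It remains to bound the increments. Fix $\tau\le t\le0$, let $X$ and $U$ be as above, and write $\Phi=\Phi_{A,B}(\tau,t)$ and $\Delta=w(t)-w(\tau)\le\Phi$.

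\medskip\noindent\textbf{Proof of (i).} Let $B'=B+k/2$. If $U\ge B'$, then \eqref{amp} gives $y(t)-y(\tau)\le2(X+k)\le\Phi_{A+k,B'}(\tau,t)$. We may therefore assume that $U<B'$.

\smallskip\noindent\emph{Case 1: $y(t)=z(t)$.} For $\xi\in[\tau,t]$ we have $A-\xi\ge\kappa+B$, and so
\[
M^+[w](\xi)\le\sup_{\theta\ge0}\frac{4(A-\xi+\theta)}{\kappa+B+\theta}=\frac{4(A-\xi)}{\kappa+B}\le\frac{4X}{\kappa+B}.
\]
Using $y(\tau)\ge z(\tau)$, $\dot z\le\frac12M^+[w]$ and $U+B'<2B'\le2(\kappa+B)$, we obtain
\[
y(t)-y(\tau)\le z(t)-z(\tau)\le\frac{4XU}{2(\kappa+B)}\le\frac{4XU}{U+B'}\le\Phi_{A+k,B'}(\tau,t).
\]

\noindent\emph{Case 2: $y(t)=w(t)-\frac k2M^+[w](t)$.} The window $[\tau,t]$ gives $M^+[w](t)\ge\Delta/U$. For $\theta\ge0$, \eqref{conc} gives
\[
w(\tau)-w(\tau-\theta)\le\varphi(\theta)-\Delta\le\Phi-\Delta+\theta\varphi'(0).
\]
Hence $M^+[w](\tau)\le(\Phi-\Delta)/\kappa+\varphi'(0)$. Since $y(\tau)\ge w(\tau)-\frac k2M^+[w](\tau)$, it follows that
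\[
y(t)-y(\tau)\le\Big(1-\frac k{2U}-\frac k{2\kappa}\Big)\Delta+\frac k{2\kappa}\Phi+\frac k2\varphi'(0).
\]
The coefficient of $\Delta$ is non-negative because $k\le\kappa\le U$, so we may replace $\Delta$ by $\Phi$. Inserting the value of $\varphi'(0)$ from \eqref{conc}, the terms in $1/U$ cancel and we get
\[
y(t)-y(\tau)\le\Phi\,(1+\alpha_1-\alpha_2),\qquad\alpha_1=\frac k{2X},\quad\alpha_2=\frac k{2(U+B)}.
\]
Since $X\ge U+B$, we have $\alpha_1\le\alpha_2$, and thus $(1+\alpha_1-\alpha_2)(1+\alpha_2)\le1+\alpha_1$. Therefore
\[
y(t)-y(\tau)\le\Phi\,\frac{1+\alpha_1}{1+\alpha_2}=\frac{4(X+k/2)U}{U+B+k/2}\le\Phi_{A+k,B'}(\tau,t).
\]

\medskip\noindent\textbf{Proof of (ii).} We now distinguish cases according to the value of $y$ at $\tau$.

\smallskip\noindent\emph{Case 1: $y(\tau)=z(\tau)$.} For $\xi\in[\tau,t]$ let $E(\xi)=\Phi_{A+k,B}(\tau,\xi)$. By \eqref{zA}, Jensen's inequality with \eqref{conc}, and the concavity of $x\mapsto x/(x+B)$,
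\[
w(\xi)-z(\tau)\le w(\xi)-\mathcal A_kw(\tau)\le\Phi_{A,B}(\tau-k,\xi)\le E(\xi)+kE'(\xi).
\]
Whenever $z(\xi)>z(\tau)+E(\xi)$, this gives $\dot z(\xi)\le\max\{(w(\xi)-z(\xi))/k,0\}\le E'(\xi)$. As $E(\tau)>0$, it follows that $z\le z(\tau)+E$ on $[\tau,t]$. Hence $y(t)\le z(t)\le y(\tau)+E(t)$.

\smallskip\noindent\emph{Case 2: $y(\tau)=w(\tau)+\frac k2M^-[w](\tau)$.} We have $y(t)\le\sup_{\theta\ge0}I_\theta$, where
\[
I_\theta=(1-c_\theta)w(t)+c_\theta w(t-\theta).
\]
If $t-\theta\ge\tau$, both values of $w$ are at most $w(\tau)+\Phi$, so $I_\theta\le w(\tau)+\Phi\le y(\tau)+\Phi$. If $t-\theta<\tau$, then $w(t-\theta)-w(\tau)\le(\theta+\kappa)M^-[w](\tau)$, and so
\[
I_\theta=w(\tau)+(1-c_\theta)\Delta+c_\theta\big(w(t-\theta)-w(\tau)\big)\le w(\tau)+\Phi+\frac k2M^-[w](\tau)=y(\tau)+\Phi .
\]
Thus $y(t)-y(\tau)\le\Phi\le\Phi_{A+k,B}(\tau,t)$.
\end{proof}

\begin{lemma}\label{lem:complete}
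For every complete solution, all $0\le m<n\le N$, $t,c\in\R$ and $A\ge\kappa$, we have, with $L=L_{m,n}$,
\begin{equation}\label{genA}
|\dot v_n(t)|\le4(1+\rho)\frac{A+L}{\kappa+L/6}\ \sup_{\theta\ge0}\frac{|v_m(t-\theta)-c|}{A+\theta}.
\end{equation}
In particular,
\begin{equation}\label{sup}
|\dot v_n(t)|\le\frac{24(1+\rho)}L\sup_{\tau\le t}|v_m(\tau)-c|.
\end{equation}
\end{lemma}

\begin{proof}
By a time shift we may take $t=0$. Let $K$ be any number larger than the supremum in \eqref{genA}. Subtract $c$ from all signals and divide them by $K$. Then $|v_m(\tau)|\le A-\tau$ for $\tau\le0$, which implies $v_m\in\mathcal C(A,0)$.

Apply parts (i), (ii) and (iii) of Lemma \ref{lem:key} to each vehicle in turn. Vehicle $i$ increases the first parameter by $3k_i=h_i$ and the second by $k_i/2=h_i/6$. The first parameter exceeds the second by at least $\kappa$ at every step. Stopping before the last average, we obtain
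\[
\bar y_n\in\mathcal C(A+L-k_n,\ L/6).
\]
Since $k_n\dot v_n(0)=\bar y_n(0)-\mathcal A_{k_n}\bar y_n(0)$, Jensen's inequality and \eqref{conc} give
\begin{equation}\label{last}
\dot v_n(0)\le\frac1{k_n}\Phi_{A+L-k_n,L/6}(-k_n,0)=\frac{4(A+L)(1+\kappa/k_n)}{k_n+\kappa+L/6}\le4(1+\rho)\frac{A+L}{\kappa+L/6}.
\end{equation}
After a change of sign, the signals pass first through a falling filter and then through a rising filter. Lemma \ref{lem:key} applies in either order, so $-\dot v_n(0)$ obeys the same bound. Undoing the normalization and letting $K$ decrease to the supremum proves \eqref{genA}. Letting $A\to\infty$ proves \eqref{sup}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
The extended solution is complete. Taking $A=L+\kappa$ in \eqref{genA} and using $2L+\kappa\le12(\kappa+L/6)$ gives \eqref{point}. Negative times do not contribute to the supremum, since $v_m=v_m(0)$ there. Estimate \eqref{sup} gives \eqref{gain} for $p=\infty$.

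For the remaining claims we may take $m=0$, since any vehicle can be regarded as the leader. All norms below are over a fixed interval $[0,t_1]$. For $n\ge2$ let
\[
l=\lfloor n/2\rfloor,\qquad L=L_{l,n},\qquad f=v_l-v^*.
\]
Then $n\le3l$ and $L\ge nh_{\min}/2$. The function $f$ is Lipschitz and vanishes at negative times. By Theorem \ref{thm:safe}(b), $\|f\|_p\le R_p:=\|v_0-v^*\|_p$.

Let $1<p<\infty$, $0<\varepsilon\le1$ and $\delta=\varepsilon L$. For $\xi\le t$,
\[
|f(\xi)|\le\delta^{-1/p}\Big(\int_{\xi-\delta}^\xi|f|^p\Big)^{1/p}+\delta^{1-1/p}\Big(\int_{\xi-\delta}^\xi|\dot f|^p\Big)^{1/p},
\]
and $L+t-\tau\le2(L+t-\xi)$ for $\tau\in[\xi-\delta,\xi]$. Hence \eqref{point} yields
\[
|\dot v_n(t)|\le96(1+\rho)\left[\delta^{-1/p}\Big(\int_0^t\frac{|f(\tau)|^p\,d\tau}{(L+t-\tau)^p}\Big)^{1/p}+\delta^{1-1/p}\Big(\int_0^t\frac{|\dot f(\tau)|^p\,d\tau}{(L+t-\tau)^p}\Big)^{1/p}\right].
\]
Take the $L^p$ norm in $t$ and use $\int_0^\infty(L+\theta)^{-p}d\theta=L^{1-p}/(p-1)$. With $K_p=96(1+\rho)(p-1)^{-1/p}$ we get
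\[
\|\dot v_n\|_p\le K_p\big(\varepsilon^{-1/p}R_p/L+\varepsilon^{1-1/p}\|\dot v_l\|_p\big).
\]
Fix $\varepsilon$ so that $3K_p\varepsilon^{1-1/p}\le1/2$. The numbers $W_n=nh_{\min}\|\dot v_n\|_p$ then satisfy
\[
W_n\le2K_p\varepsilon^{-1/p}R_p+\tfrac12W_l .
\]
Moreover, $k_1\dot v_1=\bar y_1-v_1$, \eqref{ybar} and Theorem \ref{thm:safe}(b) give $W_1\le6R_p$. By induction, $W_n\le\max\{6,4K_p\varepsilon^{-1/p}\}R_p$ for all $n$, which is \eqref{gain}.

Finally, let $Y_n=nh_{\min}\|v_n-v^*\|_\infty$. Since $v_n(0)=v^*$, we have
\[
\|v_n-v^*\|_\infty^2\le2\|v_n-v^*\|_1\|\dot v_n\|_\infty\le2R_1\|\dot v_n\|_\infty .
\]
Applying \eqref{sup} to vehicles $l$ and $n$ gives $Y_n^2\le288(1+\rho)R_1Y_l$. Also $v_1=\mathcal A_{k_1}\bar y_1$, and $\|\bar y_1-v^*\|_1\le R_1$ by \eqref{ybar} with $p\to1$, so $Y_1\le3R_1$. By induction, $Y_n\le288(1+\rho)R_1$, which is \eqref{pulse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:per}]
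Choose times $t_l\to\infty$ along which $|v_n(t_l)-\bar v|$ tends to its upper limit. The functions $v_0,v_i,z_i,\bar z_i$ are bounded and uniformly continuous on $\R_+$. After passing to a subsequence, their translates by $t_l$ converge locally uniformly on $\R$.

Restricting the supremum in \eqref{M} to $\theta\le\Theta$ changes it by at most $v_{\max}/\Theta$. Hence the translates of $M^+[v_{i-1}]$ converge locally uniformly to $M^+$ of the limit. The same then holds, in turn, for $y_i$, $M^-[y_i]$ and $\bar y_i$. By \eqref{F}, the limit is a complete solution, and its leader is a translate of $v_0$. We denote this solution by the same letters. It suffices to bound $|v_n(0)-\bar v|$.

We claim that this solution is $T$-periodic. Suppose that a filter has a $T$-periodic input. Its state solves $\dot z=g(t,z)$, where $g$ is $T$-periodic in $t$, and Lipschitz and non-increasing in $z$. The function $z(\cdot+T)$ solves the same equation. So $\delta(t)=z(t+T)-z(t)$ has constant sign and $|\delta|$ is non-increasing. It follows that $|z(t)-z(t-lT)|\ge l|\delta(t)|$ for every integer $l\ge1$. Since $z$ is bounded, $\delta\equiv0$. Thus the output is $T$-periodic, and it has the same mean as the input because $k\dot z=w-y$. The average $\mathcal A_k$ also preserves periodicity and means. By induction, every $v_i$ is $T$-periodic with mean $\bar v$.

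The numbers $\osc(v_i)$ do not increase with $i$. Applying \eqref{sup} with $c$ equal to the midpoint of the range of $v_m$, we get for $m+q\le N$
\[
\osc(v_{m+q})\le\frac T2\sup|\dot v_{m+q}|\le\frac{6(1+\rho)T}{qh_{\min}}\osc(v_m)\le\frac12\osc(v_m).
\]
Therefore $|v_n(0)-\bar v|\le\osc(v_n)\le2^{-\lfloor n/q\rfloor}\osc(v_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:third}]
Differentiation gives $\dot{\hat v}_i=u_i$. Hence $\hat v_i(t-D_i)=v_i(t)+\mu_ia_i(t)$, and therefore $\dot{\hat s}_i=v_{i-1}-\hat v_i$. Also $\hat s_i(0)=r_i+\hat h_iv^*$. Thus $(\hat s_i,\hat v_i)$ is a second-order vehicle with headway $\hat h_i$ that starts from equilibrium behind $v_{i-1}$. The proof of Theorem \ref{thm:safe} applies to it, since $k_i=\hat h_i/3\le\kappa$.

The true speed $v_i=\mathcal A_{\mu_i}\hat v_i(\cdot-D_i)$ is an average of past values of $\hat v_i$ with mean delay $\mu_i+D_i$. Together with $s_i=\hat s_i+\mu_iv_i+\int_{t-D_i}^t\hat v_i$, this gives the claims on speeds, spacings, string stability and convergence.

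Now repeat the proof of Lemma \ref{lem:complete}, with one more application of Lemma \ref{lem:key}(iii) per vehicle. Vehicle $i$ increases the first parameter by $h_i$ and the second by $\hat h_i/6\ge\vartheta h_i/6$. Also $\kappa/k_n\le\rho/\vartheta$. The computation in \eqref{last}, carried out at a time $t\le0$, gives
\[
|\dot{\hat v}_n(t)|\le4(1+\rho/\vartheta)\,\frac{A+L-\mu_n-D_n-t}{\kappa+\vartheta L/6}.
\]
Averaging this affine bound with mean delay $\mu_n+D_n$ proves \eqref{genA} with the extra factor $\vartheta^{-2}$. The derivation of \eqref{point} and \eqref{gain} is then unchanged, except that $W_1\le6R_p/\vartheta$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under the CTH policy and without overshoot, halving a wave of period $T$ takes at least of the order of $T/h$ vehicles, and the gain from a speed disturbance to the acceleration $n$ vehicles later is at least of order $1/(nh)$. We have shown that a single on-board controller attains both orders, for all periods and amplitudes at once, while remaining safe and string stable. Linear, string stable, predecessor-following designs cannot do this. The Bode-type limit on wave attenuation is therefore caused by linearity, and is not inherent in the spacing policy or in the absence of communication.

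Several questions remain open. These include the sharp constants, the case $p=1$ of \eqref{gain}, and the existence of a finite-dimensional controller with the same properties. The effects of measurement noise and of uncertain actuator parameters have not been analyzed here.

\end{document}
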